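\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\W}{\mathcal W}
\newcommand{\UU}{\mathcal U}
\newcommand{\VV}{\mathcal V}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\sgn}{\operatorname{sgn}}
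\newcommand{\lspan}{\operatorname{span}}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}
\newcommand{\dig}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{\textsf{On Opial's Lemma and the invariance principle in $L^p$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Opial's Lemma reduces the weak convergence of a nonexpansive iteration to
locating its weak cluster points. We locate them in $L^p$, $1<p<\infty$,
assuming neither compactness nor asymptotic regularity. For every $p$, a
nonexpansive mapping with a fixed point maps the set of weak cluster points of
each orbit onto itself. Unless $p\in\{6,8,10,\ldots\}$, it acts on the closed
convex hull of all these points as an affine isometry. The exceptional set is
exact: the iterates of every strictly nonexpansive self-mapping of a bounded
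closed convex subset of $L^p[0,1]$ converge weakly if and only if
$p\notin\{6,8,10,\ldots\}$. When $p$ is not an even integer, we also obtain the
nonlinear mean ergodic theorem along the primes and along polynomials.
\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H09, 47J26; Secondary 46B04, 46E30, 47H25.}

\section{Introduction}

In all that follows,
\begin{equation}
\text{$X=L^p(\mu)$ is a real Lebesgue space, where $1<p<\infty$ and $\mu$ is any measure,}
\end{equation}
$C$ is a closed convex subset of $X$, and
\begin{equation}
\text{$T\colon C\to C$ is nonexpansive, with $\Fix T\neq\varnothing$.}
\end{equation}
Every orbit $(T^nx)_\nnn$ is Fej\'er monotone with respect to $\Fix T$: its
distance to each fixed point decreases. In particular, these distances converge,
so the orbit is an \emph{Opial sequence} in the terminology of Arakcheev and
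Bauschke \cite{AB}. Convergence proofs usually end with the following result.

\begin{fact}[Opial's Lemma for orbits]\label{f:opial}
If every weak cluster point of $(T^nx)_\nnn$ belongs to $\Fix T$, then
$(T^nx)_\nnn$ is weakly convergent.
\end{fact}

For $p=2$ this goes back to Opial \cite{Opial}. For $p\neq2$, the space
$L^p[0,1]$ fails Opial's condition, and one uses an argument of Reich
\cite{Reich}, which we recall in Section~\ref{s:two}.

The difficulty lies in the hypothesis. It is normally verified by showing that
$T^nx-T^{n+1}x\to0$ and invoking demiclosedness; this covers averaged and
strongly nonexpansive mappings \cite{BR}. For relatively compact orbits there is
a second route, LaSalle's invariance principle. By results of Edelstein
\cite{Edel64} and of Dafermos and Slemrod \cite{DS}, the \emph{strong} cluster
points of an orbit form an invariant set on which $T$ is isometric. Hence a
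relatively compact orbit converges if $T$ is \emph{strictly nonexpansive}, i.e.,
\begin{equation}
x\neq y\quad\Rightarrow\quad\|Tx-Ty\|<\|x-y\|;
\end{equation}
this is Edelstein's theorem \cite{Edel62}. Already for simple mappings, neither
route is available.

\begin{example}
On $\ell^p$, define the linear operator $T$ by $Te_n:=\lambda_ne_{n+1}$, where
$0<\lambda_n<1$ and $\prod_n\lambda_n>0$. Then $T$ is strictly nonexpansive,
$(T^ne_0)_\nnn$ has no strong cluster point, and $T^ne_0-T^{n+1}e_0\not\to0$.
Nevertheless, $T^ne_0\weakly0$.
\end{example}

One would therefore like an invariance principle for \emph{weak} cluster points,
although neither $T$ nor the norm need be weakly continuous. The closest earlier
results that we know concern Hilbert space. There, Foguel \cite{Foguel} treated
linear contractions, Bruck \cite{Bruck78} studied the structure of the set of
weak cluster points, notably for odd mappings, and \cite[Theorem~2.2]{AB}
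locates the weak cluster points of an arbitrary Opial sequence up to an
orthogonal complement.

\begin{definition}[weak limit sets]
For $x\in C$, let $\W(x)$ be the set of weak cluster points of $(T^nx)_\nnn$.
Set $\W:=\bigcup_{x\in C}\W(x)$, and note that $\Fix T\subseteq\W$.
\end{definition}

\emph{Our aim is to determine all $p$ for which the invariance principle holds
for weak cluster points.} The answer is as follows.

\begin{theorem}[main result]\label{t:main}\leavevmode
\begin{enumerate}
\item For every $p$ and every $x\in C$, we have $T(\W(x))=\W(x)$.
\item If $p\notin\{6,8,10,\ldots\}$, then $T$ is an affine isometry of
$\cconv\W$ onto itself. If $T$ is moreover strictly nonexpansive, then every
orbit converges weakly to the fixed point of $T$.
\item If $p\in\{6,8,10,\ldots\}$, then some strictly nonexpansive self-mapping
of a bounded closed convex subset of $L^p[0,1]$ has a fixed point and an orbit
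that is not weakly convergent.
\end{enumerate}
\end{theorem}

The table shows where each statement is proved. Its last row extends Baillon's
ergodic theorem in $L^p$ \cite{Baillon}; a dash marks a case that we do not
treat.

\begin{center}\small
\begin{tabular}{@{}p{0.36\textwidth}cccl@{}}
\toprule
Conclusion & $p\notin2\NN$ & $p=2,4$ & $p=6,8,\ldots$ & Notes\\
\midrule
$T(\W(x))=\W(x)$ & yes & yes & yes & Thm.~\ref{t:inv}\\
$T$ is isometric on $\W$ & yes & yes & no & Thm.~\ref{t:iso}, Ex.~\ref{ex:main}\\
strictly nonexpansive iterations converge weakly & yes & yes & no &
Cor.~\ref{c:lasalle}, Ex.~\ref{ex:main}\\
means along primes converge weakly & yes & -- & -- & Thm.~\ref{t:erg}\\
\bottomrule
\end{tabular}
\end{center}

The positive results rest on a difference between Fej\'er monotone and Opial
behaviour, of the kind investigated in \cite{AB,AB2}: against a stationary family
of moving targets, monotone distances converge \emph{uniformly} (for even $p$, up
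to an explicit error). The proof combines the double limit idea of Krivine and
Maurey \cite{KM} with the equimeasurability phenomenon of Plotkin and Rudin
(see \cite{Rudin}). The latter fails for every even $p$, but enough of it
survives to give invariance for all $p$ and isometry for $p=4$.

Section~\ref{s:two} collects tools, and Section~\ref{s:three} proves the uniform
convergence theorem. We apply it to orbits in Section~\ref{s:four}. The
counterexample is built in Section~\ref{s:five}, which can be read on its own.
We write $\NN=\{0,1,2,\ldots\}$, $\TT$ for the unit circle, and $\one[\cdot]$ for
the indicator of a statement.

\section{Opial properties of orbits}\label{s:two}

After a translation, $T0=0$. The intersections of $C$ with closed balls centered
at $0$ are then invariant, and they exhaust $C$. In the proofs of
Sections~\ref{s:two} and~\ref{s:four} we may thus assume that
\begin{equation}\label{e:normal}
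T0=0\quad\text{and}\quad(\forall x\in C)\ \ \|x\|\leq R.
\end{equation}

\begin{fact}[Bruck]\label{f:bruck}
{\rm(See \cite[Theorem~2.1]{Bruck81}.)} There is a continuous increasing function
$\gamma\colon\RR_+\to\RR_+$ with $\gamma(0)=0$ such that, for every nonexpansive
$S\colon C\to C$ and every convex combination $\sum_i\lambda_iz_i$ of any finite
number of points of $C$,
\[
\Big\|S\Big(\sum_i\lambda_iz_i\Big)-\sum_i\lambda_iSz_i\Big\|\leq\gamma(\delta),
\quad\text{where }\ \delta:=\max_{i,j}\big(\|z_i-z_j\|-\|Sz_i-Sz_j\|\big).
\]
\end{fact}

Suppose that $S0=0$ and that $0$ is one of the points $z_i$. Applying
Fact~\ref{f:bruck} to $\sum_ia_i^+z_i$ and $\sum_ia_i^-z_i$ gives
\begin{equation}\label{e:bruck}
\sum_i|a_i|\leq1\quad\Rightarrow\quad
\Big\|\sum_ia_iSz_i\Big\|\leq\Big\|\sum_ia_iz_i\Big\|+2\gamma(\delta).
\end{equation}
The next result is essentially contained in \cite{Bruck79,Bruck81}. It replaces
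the passage from an Opial set to its affine hull in \cite[Proposition~2.8]{AB}.

\begin{proposition}\label{p:joint}
For $z_1,\ldots,z_k$ in $C$ and $a\in\RR^k$, the limit
$\lim_n\|\sum_ia_iT^nz_i\|$ exists.
\end{proposition}
\begin{proof}
We may assume that $\sum_i|a_i|\leq1$. Set $u_n:=\sum_ia_iT^nz_i$. The mutual
distances of $0,T^nz_1,\ldots,T^nz_k$ decrease and converge. Hence
\eqref{e:bruck}, with $S=T^h$, gives $\|u_{n+h}\|\leq\|u_n\|+\eps_n$ for all
$h\in\NN$, where $\eps_n\to0$. Thus $\varlimsup\|u_n\|\leq\varliminf\|u_n\|$.
\end{proof}

We need two standard forms of the uniform smoothness of $X$ (see, e.g.,
\cite{Xu}). Set $Jy:=|y|^{p-1}\sgn y$ and $\bar p:=\min\{p,2\}$. First,
\begin{equation}\label{e:diff}
\lim_{t\to0}\frac{\|y+tx\|^p-\|y\|^p}{pt}=\int xJy
\quad\text{uniformly for $x,y$ in bounded sets.}
\end{equation}
Second, there is a constant $c_p$, and for each $y\in X$ a functional
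$\ell_y\in X^*$, such that
\begin{equation}\label{e:smooth}
(\forall x\in X)\quad\|y+x\|^{\bar p}\leq\|y\|^{\bar p}+\ell_y(x)+c_p\|x\|^{\bar p}.
\end{equation}

\begin{proof}[Proof of Fact~\ref{f:opial}]
Let $w,w'$ be in $\W(x)\subseteq\Fix T$, and set $y:=w-w'$. By
Proposition~\ref{p:joint}, $\|y+tT^nx\|$ converges for every $t$. By
\eqref{e:diff}, $\int(T^nx)Jy$ converges too. Hence $\int wJy=\int w'Jy$, i.e.,
$\|y\|^p=0$.
\end{proof}

Finally, an ultraproduct of $L^p$ spaces is an $L^p$ space (see \cite{Heinrich}).
If $\UU$ is a free ultrafilter on $\NN$, then the ultrapower $X_\UU$ consists of
the classes $[z_n]$ of bounded sequences, with $\|[z_n]\|=\lim_\UU\|z_n\|$, and
it contains $X$. The mapping $T_\UU[z_n]:=[Tz_n]$ extends $T$ to the set $C_\UU$
of classes of sequences in $C$. The triple $(X_\UU,C_\UU,T_\UU)$ again satisfies
our assumptions, including \eqref{e:normal}.

\section{Fej\'er monotonicity and stationary sequences}\label{s:three}

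\begin{definition}[stationary sequence]
A sequence $(y_j)_{j\in\ZZ}$ in $X$ is \emph{stationary} if
$\|\sum_ja_jy_{j+1}\|=\|\sum_ja_jy_j\|$ for every finitely supported real
sequence $(a_j)_{j\in\ZZ}$.
\end{definition}

Let $\mathcal H$ be the space of continuous functions
$h\colon\RR^2\to\mathbb C$ such that $h(\lambda s,\lambda t)=|\lambda|^ph(s,t)$
for all real $\lambda$, with the norm $\sup|h(s,t)|/(|s|^p+|t|^p)$. Let $\Phi$
consist of the functions $\phi(s)=(\sgn s)^k|s|^{p/2+\mathrm i\tau}$, where
$k\in\{0,1\}$, $\tau\in\RR$, and $\phi(0):=0$. Part (i) of the next lemma is the
classical fact behind equimeasurability.

\begin{lemma}\label{l:dense}\leavevmode
\begin{enumerate}
\item If $p\notin2\NN$, then the functions $|as+bt|^p$, where $(a,b)\in\RR^2$,
span a dense subspace of $\mathcal H$.
\item Every $h\in\mathcal H$ that vanishes on both axes lies in the closed span
of the functions $\phi(s)\overline{\phi(t)}$, where $\phi\in\Phi$.
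\end{enumerate}
\end{lemma}
\begin{proof}
(i): Restriction to the unit circle identifies $\mathcal H$ with the continuous
$\pi$-periodic functions, and our family contains all translates of $|\cos|^p$.
The Fourier coefficient of $|\cos|^p$ at the frequency $2k$ is
$2^{-p}\Gamma(p+1)/\big(\Gamma(1+\frac p2+k)\Gamma(1+\frac p2-k)\big)$, which is
never $0$.

(ii): Sending $h$ to $(\epsilon,u)\mapsto h(\epsilon e^u,1)/(e^{pu}+1)$
identifies the functions vanishing on the axes with $C_0(\{\pm1\}\times\RR)$. Our
family becomes $\epsilon^ke^{\mathrm i\tau u}/(2\cosh(pu/2))$. By the uniqueness
theorem for Fourier transforms, only the zero measure annihilates it.
\end{proof}

For the rest of this section, $(y_j)_{j\in\ZZ}$ is stationary, $R\geq\|y_0\|$, and
\begin{equation}\label{e:rho}
\rho:=\begin{cases}0,&\text{if $p\notin2\NN$;}\\
2^{p+1}R^{m-1}\|y_0\|^{m+1},&\text{if $p=2m\in2\NN$.}\end{cases}
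\end{equation}
Call a finitely supported real sequence $(c_l)_{l\in\NN}$ a \emph{block
difference with cut $i$} if $(-c_l)_{l<i}$ and $(c_l)_{l\geq i}$ are probability
vectors. If $(f_l)_{l\in\NN}$ is bounded in a reflexive space, then Mazur's lemma,
applied to a weakly convergent subsequence, gives block differences with
$\|\sum_lc_lf_l\|$ arbitrarily small.

\begin{lemma}\label{l:block}
Let $(d_l)_{l\in\NN}$ be a sequence in $\ZZ$ and let $\eps>0$. Then there is a
block difference $(c_l)$ such that
\[
\Big|\sum_lc_l\|z-y_{n+d_l}\|^p\Big|\leq\rho+\eps
\quad\text{whenever $n\in\ZZ$ and $\|z\|\leq R$.}
\]
\end{lemma}
\begin{proof}
\emph{Case 1: $p\notin2\NN$.}
Take $\eta>0$ with $4\eta R^p\leq\eps/2$. By Lemma~\ref{l:dense}(ii), the
function $|s-t|^p-|s|^p-|t|^p$ is within $\eta$, in $\mathcal H$, of a finite sum
$\sum_k\alpha_k\phi_k(s)\overline{\phi_k(t)}$. Since $\sum_lc_l=0$ and $\|y_j\|$
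is constant, the quantity to be estimated is at most
\[
4\eta R^p+R^{p/2}\sum_k|\alpha_k|\,\Big\|\sum_lc_l\phi_k(y_{n+d_l})\Big\|_{L^2}.
\]
By stationarity and Lemma~\ref{l:dense}(i),
$\int h(y_{i+1},y_{j+1})=\int h(y_i,y_j)$ for every $h\in\mathcal H$. In
particular,
\begin{equation}\label{e:L2}
(\forall\phi\in\Phi)\quad\int\phi(y_i)\overline{\phi(y_j)}\ \text{ depends only on $i-j$.}
\end{equation}
So the $L^2$ norms above do not depend on $n$. For $n=0$, Mazur's lemma in a
finite product of $L^2$ spaces makes all of them as small as we please.

\emph{Case 2: $p=2m$.}
Expand $\|z-y\|^p=\sum_k\binom pk(-1)^k\int z^{p-k}y^k$. The terms with $k=0$
cancel, and those with $k>m$ contribute at most $\rho$. By H\"older's inequality,
it suffices to make
\[
A_{k,n}:=\sum_lc_ly_{n+d_l}^k
\]
small in $L^{p/k}$ for $1\leq k\leq m$, uniformly in $n$. Mazur's lemma achieves
this for $n=0$. For $k=1$, the norm does not depend on $n$.

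Now let $2\leq k\leq m$, and set
\[
B_n:=\sum_l|c_l|y_{n+d_l}^2,\qquad E_n:=\sum_l|c_l|y_{n+d_l}^p,\qquad
G_n:=A_{k,n}^2B_n^{m-k}.
\]
By polarization, the integral of a homogeneous polynomial of degree $p$ in the
$y_j$ is unchanged when all indices are shifted. Since $G_n$ is such a
polynomial,
\[
\int G_n=\int G_0\leq\|A_{k,0}\|_{L^{p/k}}^2(2R^2)^{m-k}.
\]
Write $k=2\theta+p(1-\theta)$ with $0<\theta\leq1$. H\"older's inequality gives
$|A_{k,n}|\leq B_n^\theta E_n^{1-\theta}$. Raise this to the power
$(m-k)/\theta$ and multiply by $A_{k,n}^2$. With
$\kappa:=(1-\theta)(m-k)/\theta$, the result is
$|A_{k,n}|^{(1+\kappa)p/k}\leq G_nE_n^\kappa$. Therefore
\[
\int|A_{k,n}|^{p/k}\leq\Big(\int G_0\Big)^{1/(1+\kappa)}(2R^p)^{\kappa/(1+\kappa)},
\]
which is small, uniformly in $n$, when $\|A_{k,0}\|_{L^{p/k}}$ is small.
\end{proof}

\begin{theorem}[uniform convergence of distances]\label{t:unif}
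Let $(z_n)_\nnn$ be a sequence in $X$ with $\|z_n\|\leq R$, and set
$F_n(d):=\|z_n-y_{n+d}\|^p$. Suppose that, for some $\eps_n\to0$,
\begin{equation}\label{e:mono}
(\forall n,h\in\NN)(\forall d\in\ZZ)\quad F_{n+h}(d)\leq F_n(d)+\eps_n.
\end{equation}
Then $F(d):=\lim_nF_n(d)$ exists, and
$\varlimsup_n\sup_d|F_n(d)-F(d)|\leq\rho$. In particular,
\begin{equation}\label{e:step}
\varlimsup_n\big|\|z_n-y_0\|^p-\|z_{n+1}-y_1\|^p\big|\leq2\rho.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{e:mono}, $F$ exists and $F_n-F\geq-\eps_n$. Set
$\delta:=\varlimsup_n\sup_d(F_n(d)-F(d))$ and let $\eps>0$. Choose
$n_0<n_1<\cdots$ and $(d_l)_{l\in\NN}$ such that $F(d_l)$ converges, say to
$\alpha$, and $F_{n_l}(d_l)\to\alpha+\delta$. After dropping finitely many terms,
\[
\eps_{n_l}\leq\eps,\qquad F(d_l)<\alpha+\eps,\qquad
F_{n_l}(d_l)\geq\alpha+\delta-\eps.
\]
Since $F_n\to F$ pointwise, a further subsequence satisfies
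$F_{n_i}(d_l)\leq\alpha+\eps$ whenever $l<i$. For $l\geq i$, \eqref{e:mono} gives
$F_{n_i}(d_l)\geq\alpha+\delta-2\eps$. Let $(c_l)$ be the block difference from
Lemma~\ref{l:block}, and let $i$ be its cut. Then
\[
\delta-3\eps\leq\sum_lc_lF_{n_i}(d_l)\leq\rho+\eps.
\]
Hence $\delta\leq\rho$. For \eqref{e:step}, compare both $F_n(-n)$ and
$F_{n+1}(-n)$ with $F(-n)$.
\end{proof}

\begin{remark}
The Fej\'er type condition \eqref{e:mono} cannot be weakened to the Opial type
condition that each $\lim_nF_n(d)$ exists. In $\ell^p(\ZZ)$, take $y_j=e_j$ and
$z_n\equiv e_0$. Then $F_n(d)\to2$ for every $d$, while $F_n(-n)\equiv0$.
\end{remark}

\section{Weak cluster points of orbits}\label{s:four}

In this section, $x_n:=T^nx$ and $x'_n:=T^nx'$ denote orbits. Terms with a
negative index are set to $0$; they never affect a limit. We first show that $T$
almost preserves the distance between iterates taken at widely separated times.

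\begin{proposition}\label{p:two}
Let $\UU$ and $\VV$ be free ultrafilters on $\NN$. Then
\begin{equation}\label{e:two}
\lim_{n\to\UU}\lim_{l\to\VV}\big(\|x_n-x'_l\|-\|x_{n+1}-x'_{l+1}\|\big)=0.
\end{equation}
If $p\in2\NN$, then for $0\leq k\leq p$ we even have
\begin{equation}\label{e:Dk}
D_k:=\lim_{n\to\UU}\lim_{l\to\VV}\int\big(x_n^{p-k}(x'_l)^k-x_{n+1}^{p-k}(x'_{l+1})^k\big)=0.
\end{equation}
\end{proposition}
\begin{proof}
Let $y_j\in X_\VV$ be the class of $(x'_{l+j})_{l\in\NN}$. By
Proposition~\ref{p:joint}, $(y_j)_{j\in\ZZ}$ is stationary. Let $t\in[0,1]$. By
Fact~\ref{f:bruck},
$\|T(tx'_l)-tx'_{l+1}\|\leq\gamma(\|x'_l\|-\|x'_{l+1}\|)\to0$. Thus
$T_\VV(ty_j)=ty_{j+1}$, and so $\|x_n-ty_{n+d}\|$ decreases in $n$ for every $d$.
Hence Theorem~\ref{t:unif} applies in $X_\VV$ to $(x_n)$ and $(ty_j)$.

If $p\notin2\NN$, then \eqref{e:step} with $t=1$ gives \eqref{e:two}. If $p=2m$,
then \eqref{e:step} and \eqref{e:rho} give
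\[
\sum_{k=0}^p\binom pk(-t)^kD_k=O(t^{m+1})\quad\text{as $t\downarrow0$,}
\]
so $D_0=\cdots=D_m=0$. Now the two limits in \eqref{e:Dk} commute. This is
trivial for $k\in\{0,p\}$. Otherwise the factors are bounded in the mutually dual
reflexive spaces $L^{p/(p-k)}$ and $L^{p/k}$, and either order gives the pairing
of their weak limits. Exchanging $(x,\UU)$ and $(x',\VV)$ therefore yields
$D_m=\cdots=D_p=0$. Finally, \eqref{e:Dk} implies \eqref{e:two}.
\end{proof}

\begin{theorem}[invariance]\label{t:inv}
If a subsequence satisfies $T^{k_n}x\weakly w$, then $T^{k_n+1}x\weakly Tw$.
Consequently, $T(\W(x))=\W(x)$.
\end{theorem}
\begin{proof}
By weak compactness, we may assume that $x_{k_n+1}\weakly w'$, and we must show
that $w'=Tw$. Let $\UU$ be a free ultrafilter containing $\{k_n\}_\nnn$, let
$\eps>0$, and set $D(n,l):=\|x_n-x_l\|-\|x_{n+1}-x_{l+1}\|$. By \eqref{e:two},
the set of all $n$ with $\lim_{l\to\UU}D(n,l)<\eps$ belongs to $\UU$. Inside its
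intersection with $\{k_n\}_\nnn$ we can thus choose $l_0<l_1<\cdots$ recursively
such that $D(l_i,l_j)<\eps$ whenever $i<j$.

Mazur's lemma in $X\times X$ provides convex coefficients $\lambda_i$ with
$\|\sum_i\lambda_ix_{l_i}-w\|\leq\eps$ and
$\|\sum_i\lambda_ix_{l_i+1}-w'\|\leq\eps$. By Fact~\ref{f:bruck},
$\|Tw-w'\|\leq2\eps+\gamma(\eps)$. Hence $Tw=w'\in\W(x)$. Applying this to a
weakly convergent subsequence of $(x_{k_n-1})$ shows also that $w\in T(\W(x))$.
\end{proof}

\begin{remark}
Theorem~\ref{t:inv} fails for $p=1$. Alspach's isometry \cite{Alspach}, viewed on
$\{f\in L^1[0,1]\mid0\leq f\leq2\}$, fixes $0$. The iterates of the constant
function $1$ are $1+r_n$, where $r_n$ are the Rademacher functions. Thus
$\W(1)=\{1\}$, although $T1\neq1$.
\end{remark}

Call a nonempty set $K\subseteq C$ \emph{rigid} if $T(K)=K$ and
$\|\sum_ia_iTv_i\|=\|\sum_ia_iv_i\|$ for all finite linear combinations of points
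$v_i\in K$. Then $T|_K$ extends to a linear isometry $U$ of $\lspan K$ onto
itself, and $(U^jv)_{j\in\ZZ}$ is stationary for every $v\in\lspan K$.

\begin{proposition}\label{p:rigid}
Suppose that $p\notin2\NN$. Let $K$ be rigid, let $v\in\lspan K$, and let
$u_n=\sum_ia_iT^nz_i$ be a finite linear combination of orbits. Then
$\|u_n-U^{n+d}v\|$ converges as $n\to\infty$, uniformly in $d\in\ZZ$. In
particular, $\|u_n-v\|-\|u_{n+1}-Uv\|\to0$.
\end{proposition}
\begin{proof}
If $u_n=T^nz$ and $v\in K$, then $\|u_n-U^{n+d}v\|$ decreases in $n$, and
Theorem~\ref{t:unif} gives the result.

In general, write $v=\sum_jb_jv_j$ with $v_j\in K$, and scale so that
$\sum_i|a_i|+\sum_j|b_j|\leq1$. Consider the points $0$, $T^nz_i$, and
$U^{n+d}v_j$. Applying $T^h$ to them replaces $n$ by $n+h$. By the special case,
all their mutual distances converge uniformly in $d$. So \eqref{e:bruck}, with
$S=T^h$, shows that $F_n(d):=\|u_n-U^{n+d}v\|^p$ satisfies \eqref{e:mono}. Apply
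Theorem~\ref{t:unif} once more.
\end{proof}

\begin{theorem}[isometry]\label{t:iso}
If $p\notin\{6,8,10,\ldots\}$, then $T$ is an affine isometry of $\cconv\W$ onto
itself.
\end{theorem}
\begin{proof}
It suffices to show that $\W$ is rigid. Indeed, Fact~\ref{f:bruck} with
$\delta=0$ then shows that $T=U$ on the convex hull of $\W$, and we pass to the
closure. Theorem~\ref{t:inv} already gives $T(\W)=\W$.

\emph{Case 1: $p\notin2\NN$.}
Let $K$ be rigid and let $w_0\in\W(x)$. Choose a subsequence such that
$x_{k_n+j}\weakly w_j$ for all $j\in\ZZ$; then $Tw_j=w_{j+1}$ by
Theorem~\ref{t:inv}. We claim that $K\cup\{w_j\}_{j\in\ZZ}$ is rigid. Starting
from $K=\{0\}$, this places every finite subset of $\W$ in a rigid set, which is
all we need.

Let $\UU$ be a free ultrafilter containing $\{k_n\}_\nnn$. Set $X_0:=X$ and
$X_i:=(X_{i-1})_\UU$, with $T$ extended accordingly. For $i\geq1$, let
$y^i_j\in X_i$ be the class of $(x_{n+j})_\nnn$. Set $K_0:=K$ and
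$K_i:=K_{i-1}\cup\{y^i_j\}_{j\in\ZZ}$. If $K_{i-1}$ is rigid and
$v\in\lspan K_{i-1}$, then Proposition~\ref{p:rigid}, applied in $X_{i-1}$, gives
\[
\Big\|\sum_ja_jy^i_j-v\Big\|
=\lim_{n\to\UU}\Big\|\sum_ja_jx_{n+j}-v\Big\|
=\Big\|\sum_ja_jy^i_{j+1}-Uv\Big\|.
\]
By induction, every $K_i$ is rigid.

Next, set $s^N_j:=\sum_{i=1}^N(y^i_j-w_j)$. Along $\UU$, the vectors
$x_{n+j}-w_j$ tend weakly to $0$ in $X$, and hence in $X_{N-1}$. By
\eqref{e:smooth},
\[
\|s^N_j\|^{\bar p}=\lim_{n\to\UU}\|s^{N-1}_j+x_{n+j}-w_j\|^{\bar p}
\leq\|s^{N-1}_j\|^{\bar p}+c_p(2R)^{\bar p}.
\]
Thus the averages $\bar y^N_j:=\frac1N\sum_{i=1}^Ny^i_j$ satisfy
$\|\bar y^N_j-w_j\|=O(N^{1/\bar p-1})\to0$. For $v\in\lspan K$, the rigidity of
$K_N$ gives $\|\sum_ja_j\bar y^N_j-v\|=\|\sum_ja_j\bar y^N_{j+1}-Uv\|$. Letting
$N\to\infty$ proves the claim.

\emph{Case 2: $p=4$.}
Let $w_1,\ldots,w_4$ be points of $\W$, not necessarily distinct. By
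Theorem~\ref{t:inv}, there are orbits $(x_{i,n})_\nnn$ and free ultrafilters
$\UU_i$ along which $x_{i,n}\weakly w_i$ and $x_{i,n+1}\weakly Tw_i$. Define a
quartic form on $\RR^4$ by
\[
\Delta(a):=\lim_{n_1\to\UU_1}\cdots\lim_{n_4\to\UU_4}
\Big(\Big\|\sum_ia_ix_{i,n_i}\Big\|^4-\Big\|\sum_ia_ix_{i,n_i+1}\Big\|^4\Big).
\]
By \eqref{e:two} and \eqref{e:bruck}, $\Delta\geq0$. By \eqref{e:Dk}, the
coefficients of $a_i^4$ and $a_i^2a_j^2$ vanish, so $\Delta$ has mean $0$ on
$\{\pm1\}^4$. Hence $\Delta$ vanishes on $\{\pm1\}^4$. The coefficient of
$a_1a_2a_3a_4$ is the mean of $a_1a_2a_3a_4\Delta(a)$ over this set, so it is $0$
as well. This says that $\int\prod_iw_i=\int\prod_iTw_i$. Expanding fourth powers
now shows that $\W$ is rigid.

\emph{Case 3: $p=2$.}
By Theorem~\ref{t:inv}, the identity $D_1=0$ says that $\int ww'=\int(Tw)(Tw')$
for all $w,w'$ in $\W$.
\end{proof}

\begin{corollary}[weak invariance principle]\label{c:lasalle}
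Suppose that $p\notin\{6,8,10,\ldots\}$, and let $c\in\Fix T$. Assume that every
orbit whose distance to $c$ is constant is a constant orbit. Then every orbit
converges weakly to a fixed point. This applies in particular when $T$ is
strictly nonexpansive.
\end{corollary}
\begin{proof}
Since $c\in\W$, Theorem~\ref{t:iso} gives $\|T^nw-c\|\equiv\|w-c\|$ for every
$w\in\W$. Hence $\W=\Fix T$, and Fact~\ref{f:opial} applies.
\end{proof}

\begin{corollary}[continuous time]
Suppose that $p\notin\{6,8,10,\ldots\}$. Let $(S_t)_{t\geq0}$ be a strongly
continuous semigroup of nonexpansive self-mappings of $C$ with a common fixed
point $c$. If every trajectory at constant distance from $c$ is constant, then
every trajectory converges weakly.
\end{corollary}
\begin{proof}
Because $t\mapsto\|S_tw-c\|$ decreases, Corollary~\ref{c:lasalle} applies to each
$S_{1/k}$. The weak limit of $(S_{n/k}x)_\nnn$ is that of $(S_nx)_\nnn$, so it
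does not depend on $k$. Now use $\|S_{t+h}x-S_tx\|\leq\|S_hx-x\|$.
\end{proof}

The same tools describe orbits that do not converge. Let $\mathcal B$ be the
closure in $\ell^\infty(\NN)$ of the sequences $(\int_\TT z^n\,d\nu)_\nnn$, where
$\nu$ ranges over the complex measures on $\TT$. It contains all null sequences.

\begin{theorem}[ergodic theorem along subsequences]\label{t:erg}
Suppose that $p\notin2\NN$. Then $(f(T^nx))_\nnn\in\mathcal B$ for every
$f\in X^*$. Consequently, if $(k_i)_{i\geq1}$ is a sequence in $\NN$ such that
$\frac1N\sum_{i=1}^Nz^{k_i}$ converges for every $z\in\TT$, then
$\frac1N\sum_{i=1}^NT^{k_i}x$ converges weakly.
\end{theorem}
\begin{proof}
We know that $\W$ is rigid. Let $v\in\lspan\W$, and set $y_j:=U^jv$ and
$\psi_n(j):=\int x_nJy_{n-j}$ for $j\in\NN$. By \eqref{e:L2}, each
$(\phi(y_j))_{j\in\ZZ}$ is the orbit of a unitary operator on its closed span in
$L^2$. Lemma~\ref{l:dense}(ii), applied to $s|t|^{p-1}\sgn t$, and the spectral
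theorem therefore give $\psi_n\in\mathcal B$. By Proposition~\ref{p:rigid} and
\eqref{e:diff}, $(\psi_n)_\nnn$ converges uniformly to some $\psi\in\mathcal B$.
Hence the sequence $\int x_nJv=\psi_n(n)=\psi(n)+o(1)$ belongs to $\mathcal B$.

The functionals $Jv$ separate the points of the reflexive space
$M:=\overline{\lspan}\,\W$, because $\int uJv\to\|u\|^p$ as $v\to u$. So their
span is dense in $M^*$. Given $f\in X^*$ and $\eps>0$, choose $g$ in this span
with $\|(f-g)|_M\|\leq\eps$. As $\W(x)\subseteq M$, we get
$\varlimsup_n|(f-g)(x_n)|\leq\eps R$. This proves the first assertion. The second
follows from dominated convergence and reflexivity.
\end{proof}

By the classical results of Weyl and Vinogradov on exponential sums, together
with the prime number theorem in arithmetic progressions, the hypothesis on
$(k_i)$ holds for polynomials with coefficients in $\NN$ and for the sequence of
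primes.

\section{A counterexample for the exponents $6,8,10,\ldots$}\label{s:five}

From now on, $p=2m$ with $m\geq3$. Let $V$ be the space of finitely supported real
sequences on $\ZZ$, with unit vectors $\delta_n$ and shift
$S\delta_n:=\delta_{n+1}$. An \emph{$L^p$-form} is a function
$P(v)=\|\Lambda v\|^p$, where $\Lambda$ is a linear map from $V$ into some $L^p$
space. Its polarization is $\widetilde P(v_1,\ldots,v_p)=\int\prod_i\Lambda v_i$.
Sums of $L^p$-forms are $L^p$-forms, and so, by ultraproducts, are pointwise
limits.

We shall construct an $L^p$-form that loses a perfect square under the shift. For
a finite set $A\subseteq\NN$, put $\dig A:=\sum_{k\in A}4^k$. We repeatedly use
that
\begin{equation}\label{e:unique}
\text{an integer has at most one expansion $\textstyle\sum_k\epsilon_k4^k$ with $\epsilon_k\in\{0,\pm1\}$.}
\end{equation}
For a small $r\in\left]0,1\right[$, fixed below, and for $v\in\ell^1(\ZZ)$, set
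\begin{equation}\label{e:q}
q(v):=\sum_{D_1,\ldots,D_m}r^{|D_1|+\cdots+|D_m|}\,v(\dig{D_1})\cdots v(\dig{D_m}),
\end{equation}
where $D_1,\ldots,D_m$ range over pairwise disjoint finite subsets of $\NN$. Note
that $|q(v)|\leq\|v\|_1^m$. The construction uses random Riesz products, and we
begin with the distribution of a single factor.

Let $\Pi:=\{1,\ldots,p\}$. Let $\mathcal I$ consist of the nonempty subsets of
$\Pi$ that have at most one point in each of $\{1,\ldots,m\}$ and
$\{m+1,\ldots,p\}$. For $\omega\in\TT^p$ and $J\subseteq\Pi$, write
$\omega^J:=\prod_{s\in J}\omega_s$. Set
\[
\tau:=\frac1{2(3+2^p)},\qquad\theta:=1-2\tau=\tfrac12+\tau(1+2^p).
\]
For $i\in\{1,2\}$, let $c_{1,i}$ and $c_{2,i}$ solve the nonsingular system
\begin{equation}\label{e:c}
\tau(c_{1,i}+2^ic_{2,i})=r^i,\qquad c_{1,i}+2^{p-i}c_{2,i}=0.
\end{equation}
Fix $r$ so small that the functions
\[
f_0:=\tfrac12,\qquad
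f_t(\omega):=\tau\Big(1+2\sum_{I\in\mathcal I}c_{t,|I|}\operatorname{Re}\omega^I\Big)\quad(t=1,2)
\]
are positive. On $E:=\{0,1,2\}\times\TT^p$ we define two measures, each having
the density $f_t$ on $\{t\}\times\TT^p$. For $\sigma$, the density is taken with
respect to the Haar probability of the subgroup $\{\omega^\Pi=1\}$. For
$\sigma'$, it is taken with respect to the Haar probability of $\TT^p$. Finally,
set
\[
(a_0,b_0):=(0,1),\quad(a_1,b_1):=(1,1),\quad(a_2,b_2):=(1,2),\qquad
\chi_J(t,\omega):=a_t^{p-|J|}b_t^{|J|}\omega^J,
\]
with $0^0=1$. Define $H(\varnothing):=1-\theta$, $H(\Pi):=\theta$,
$H(I):=r^{|I|}$ for $I\in\mathcal I$, and $H(J):=0$ otherwise.

The characters that are trivial on $\{\omega^\Pi=1\}$ are the powers of
$\omega^\Pi$. Orthogonality of characters thus yields
\begin{equation}\label{e:digit}
\begin{aligned}
\int\chi_J\,d\sigma&=H(J),&\qquad
\int_{t\neq0}\chi_J\,d\sigma'&=H(J)\one[J\neq\Pi],\\
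\int\chi_J\overline{\omega^\Pi}\,d\sigma'&=\theta\one[J=\Pi],&
\int_{t=0}\chi_J\overline{\omega^\Pi}\,d\sigma'&=\tfrac12\one[J=\Pi].
\end{aligned}
\end{equation}
Here the second equation in \eqref{e:c} removes the contributions of the sets
$J=\Pi\smallsetminus I$, where $I\in\mathcal I$.

Write points of $E^K$ as $(t_k,\omega_k)_{k<K}$. A continuous function on $E^K$
is \emph{thin} if there is $M\subseteq\Pi$ with $|M|=m$ such that it depends only
on the $t_k$ and on the $\omega_{k,s}$ with $s\in M$. A positive measure on $E^K$
is \emph{admissible} if it integrates thin functions as $\sigma^{\otimes K}$
does. Products of admissible measures are admissible. Moreover,
\begin{equation}\label{e:adm}
\text{$\sigma'$ is admissible.}
\end{equation}
Indeed, a thin function multiplied by $\omega^I$ or its conjugate involves at
most $m+2\leq p-1$ coordinates of $\omega$, and the two Haar measures have the
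same marginal on any $p-1$ coordinates. This is the step that requires $p\geq6$.

\begin{lemma}\label{l:half}
Let $K\in\NN$ and $j\in\ZZ$. There are an admissible measure $\nu_{K,j}$ on $E^K$
and a function $h_{K,j}$ with $|h_{K,j}|\leq1$ such that, for all subsets
$J_0,\ldots,J_{K-1}$ of $\Pi$,
\[
\int h_{K,j}\prod_{k<K}\chi_{J_k}(t_k,\omega_k)\,d\nu_{K,j}
=\tfrac12\one[j+\dig B>0]\prod_{k<K}H(J_k),
\quad\text{where }B:=\{k\mid J_k=\Pi\}.
\]
\end{lemma}
\begin{proof}
We use induction on $K$. For $K=0$, take the unit mass and
$h_{0,j}:=\frac12\one[j>0]$. To pass from $K$ to $K+1$, set $j':=j+4^K$.

If $j'\leq0$, then $j+\dig B>0$ forces $K\in B$. Take
\[
\nu_{K+1,j}:=\nu_{K,j'}\otimes\sigma',\qquad
h_{K+1,j}:=h_{K,j'}\,\overline{\omega_K^\Pi}.
\]
The third identity in \eqref{e:digit} gives the required formula.

If $j'>0$, then $K\in B$ forces $j+\dig B>0$. Take
\[
\nu_{K+1,j}:=\nu_{K,j}\otimes\sigma'|_{t\neq0}+\sigma^{\otimes K}\otimes\sigma'|_{t=0},
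\qquad
h_{K+1,j}:=\begin{cases}h_{K,j},&\text{if $t_K\neq0$;}\\
\theta\,\overline{\omega_K^\Pi},&\text{if $t_K=0$.}\end{cases}
\]
By \eqref{e:digit}, the first summand contributes only when $J_K\neq\Pi$, the
second only when $J_K=\Pi$, and each gives the required value.

In both cases $\nu_{K+1,j}$ integrates thin functions as
$\sigma^{\otimes K}\otimes\sigma'$ does, so it is admissible by \eqref{e:adm}.
\end{proof}

For $K\in\NN$, define $g_K\colon\ZZ\to\RR$ by $g_K(\dig A):=r^{|A|}$ for finite
$A\subseteq\{K,K+1,\ldots\}$, and $g_K:=0$ elsewhere.

\begin{proposition}\label{p:forms}
There are $L^p$-forms $N$ and $P$ on $V$ with the following properties.
\begin{enumerate}
\item $N\circ S=N$, $N(\delta_0)>0$, and $\frac12N\leq P\leq\frac32N$.
\item $P(v)-P(Sv)=\frac{p!}4q(v)^2$ for every $v\in V$.
\item For all $n_2,\ldots,n_p$ in $\ZZ$, the function
$n\mapsto\widetilde N(\delta_n,\delta_{n_2},\ldots,\delta_{n_p})$ is a finite
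linear combination of translates of some $g_K$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $K$. In Steps~1--3, all sets $A,A_i,B,D_i$ are subsets of $\{0,\ldots,K-1\}$.

\emph{Step 1: A summation identity.}
For $\mathbf A=(A_1,\ldots,A_p)$, set $J_k(\mathbf A):=\{i\mid k\in A_i\}$. Let
$G$ be a function on the subsets of $\Pi$ with $G(\varnothing)=1-\theta$ and
$G(\Pi)=\theta$. For $f\colon\ZZ\to\RR$ and $v_i\in V$, we have
\begin{multline}\label{e:sum}
\sum_{j\in\ZZ}\sum_{\mathbf A}f\big(j+\dig{\textstyle\bigcap_iA_i}\big)
\prod_{k<K}G(J_k(\mathbf A))\prod_iv_i(j+\dig{A_i})\\
=\sum_{c\in\ZZ}f(c)\sum_{\mathbf D\colon\bigcap_iD_i=\varnothing}\
\prod_{k\in\bigcup_iD_i}G(J_k(\mathbf D))\prod_iv_i(c+\dig{D_i}).
\end{multline}
To see this, substitute $B=\bigcap_iA_i$, $D_i=A_i\smallsetminus B$, and
$c=j+\dig B$. For fixed $c$ and $\mathbf D$, each $k\notin\bigcup_iD_i$ may or
may not lie in $B$, and so it contributes the factor $\theta+(1-\theta)=1$.

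\emph{Step 2: The forms at level $K$.}
For $j\in\ZZ$, $s\in\Pi$, and $\zeta\in\TT^p$, define functions on $E^K$ by
\[
\xi_{j,s}(v):=\sum_Av(j+\dig A)\prod_{k\in A}b_{t_k}\omega_{k,s}\prod_{k<K,\,k\notin A}a_{t_k},
\qquad
\Lambda_j(v):=2\operatorname{Re}\sum_{s\in\Pi}\zeta_s\xi_{j,s}(v).
\]
With $d\zeta$ denoting the Haar probability of $\TT^p$, set
\begin{align*}
N_K(v)&:=\sum_{j\in\ZZ}\iint\Lambda_j(v)^p\,d\zeta\,d\nu_{K,j},\\
P_K(v)&:=\sum_{j\in\ZZ}\iint\Lambda_j(v)^p
\Big(1-\tfrac12\operatorname{Re}\big(h_{K,j}\overline{\zeta^\Pi}\big)\Big)\,d\zeta\,d\nu_{K,j}.
\end{align*}
For each $v\in V$ these sums are finite. Both are $L^p$-forms, and
$\frac12N_K\leq P_K\leq\frac32N_K$.

\emph{Step 3: Their difference.}
We have $\int\Lambda_j(v)^p\overline{\zeta^\Pi}\,d\zeta=p!\prod_s\xi_{j,s}(v)$
and
\[
\prod_s\xi_{j,s}(v)=\sum_{\mathbf A}\prod_{k<K}\chi_{J_k(\mathbf A)}(t_k,\omega_k)\prod_sv(j+\dig{A_s}).
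\]
Apply Lemma~\ref{l:half}, and then \eqref{e:sum} with $G=H$ and
$f(c)=\one[c>0]$. A tuple $\mathbf D$ has nonzero weight exactly when
$D_1,\ldots,D_m$ are pairwise disjoint and $D_{m+1},\ldots,D_p$ are pairwise
disjoint. Its weight is then $r^{\sum_s|D_s|}$. Hence
\begin{equation}\label{e:NP}
N_K(v)-P_K(v)=\frac{p!}4\sum_{c\geq1}q_K(S^{-c}v)^2,
\end{equation}
where $q_K$ is the sum \eqref{e:q} restricted to subsets of $\{0,\ldots,K-1\}$.
For fixed $v$, only finitely many $c$ contribute, and $q_K$ may be replaced by
$q$ once $K$ is large.

\emph{Step 4: The limit.}
The integral $\int\prod_i\Lambda_j(v_i)\,d\zeta$ is a sum of products of the
factors $\xi_{j,s_i}(v_i)$, some of them conjugated. The patterns that occur are
those in which every $s$ appears equally often with and without conjugation. Each
product therefore involves at most $m$ values of $s$ and is thin. So
$\nu_{K,j}$ may be replaced by $\sigma^{\otimes K}$ in $N_K$, and thus
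$N_K\circ S=N_K$.

Fix a pattern, and write $\epsilon_i=-1$ if the $i$th factor is conjugated and
$\epsilon_i=1$ otherwise. Its contribution to $\widetilde N_K(v_1,\ldots,v_p)$ is
given by \eqref{e:sum} with $f\equiv1$ and
\[
G(J):=\int a_t^{p-|J|}b_t^{|J|}\prod_{i\in J}\omega_{s_i}^{\epsilon_i}\,d\sigma.
\]
Since $\prod_{i\in\Pi}\omega_{s_i}^{\epsilon_i}=1$, we obtain, using \eqref{e:c},
\begin{equation}\label{e:G}
G(\varnothing)=1-\theta,\qquad G(\Pi)=\theta,\qquad G(\{1\})=r,\qquad
G(\Pi\smallsetminus\{1\})=0.
\end{equation}
Take $v_i=\delta_{n_i}$. By \eqref{e:unique}, the equations $c+\dig{D_i}=n_i$ and
$\bigcap_iD_i=\varnothing$ have at most one solution $(c,\mathbf D)$ with finite
$D_i\subseteq\NN$. So the contribution is independent of $K$ for large $K$, and
it equals $1$ when all $n_i$ coincide. Hence $N:=\lim_KN_K$ exists and
$N(\delta_0)>0$. By \eqref{e:NP},
\[
P(v):=\lim_KP_K(v)=N(v)-\frac{p!}4\sum_{c\geq1}q(S^{-c}v)^2
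\]
exists as well. This proves (i) and (ii).

For (iii), fix $n_2,\ldots,n_p$ and let $n_1$ vary. By \eqref{e:unique}, there is
$K_0$ such that, in every solution, the sets $D_2,\ldots,D_p$ agree from $K_0$
on. For $k\geq K_0$, the set $J_k(\mathbf D)$ is thus $\varnothing$, $\{1\}$, or
$\Pi\smallsetminus\{1\}$, and the last possibility has weight $0$ by \eqref{e:G}.
So only solutions with $D_2,\ldots,D_p\subseteq\{0,\ldots,K_0-1\}$ matter. Set
$D_1':=D_1\cap\{0,\ldots,K_0-1\}$. There are finitely many choices of
$(c,D_1',D_2,\ldots,D_p)$, and each contributes a multiple of
$g_{K_0}(n_1-c-\dig{D_1'})$.
\end{proof}

To obtain strict nonexpansiveness, we use a classical uniqueness property of
one-sided sequences.

\begin{lemma}\label{l:onesided}
Let $v\in\ell^1(\ZZ)\smallsetminus\{0\}$, and let $g\in\ell^\infty(\ZZ)$ vanish on
the negative integers. If $\sum_ng(n)v(n-j)=0$ for all $j\in\ZZ$, then $g=0$.
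\end{lemma}
\begin{proof}
The sequence $g$ annihilates the ideal generated by $v$ in the convolution
algebra $\ell^1(\ZZ)$. The Fourier transform of $v$ has no zero on some closed
arc. By Wiener's lemma, the ideal contains every sequence whose transform is
smooth and supported in that arc. Hence the distribution
$\sum_ng(n)e^{\mathrm in\vartheta}$ vanishes on an open arc. Its Poisson integral
$\sum_{n\geq0}g(n)z^n$ is holomorphic in the disc and extends continuously by $0$
to this arc, so it vanishes identically.
\end{proof}

\begin{example}\label{ex:main}
Let $p\in\{6,8,10,\ldots\}$. There exist a closed subspace $Y$ of $L^p[0,1]$, a
linear nonexpansive $T\colon Y\to Y$, a bounded closed convex set $C\subseteq Y$
with $0\in C$ and $T(C)\subseteq C$, and $x_0\in C\smallsetminus\{0\}$ such that
$T|_C$ is strictly nonexpansive, while
\[
T^{4^k}x_0\weakly rx_0\quad\text{and}\quad T^{4^k+4^{2k}}x_0\weakly r^2x_0.
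\]
In particular, $(T^nx_0)_\nnn$ does not converge weakly, and $T$ is not isometric
on $\W(x_0)$.
\end{example}
\begin{proof}
\emph{Step 1: The space and the operator.}
Let $L_0=\operatorname{Id},L_1,L_2,\ldots$ enumerate the finite sums
$\sum_j\alpha_jS^j$ with rational coefficients and $\sum_j|\alpha_j|\leq1$. By
Proposition~\ref{p:forms}(i), $N\circ L_i\leq N$. Hence
$P^*:=\sum_i2^{-i}P\circ L_i$ is an $L^p$-form with $\frac12N\leq P^*\leq3N$.

Separable subspaces of $L^p$ spaces embed isometrically into $L^p[0,1]$, so
$P^*(v)=\|\Lambda v\|^p$ for a linear $\Lambda\colon V\to L^p[0,1]$. Let $Y$ be
the closure of its range, and set $x_n:=\Lambda\delta_n$ for $n\in\ZZ$. These
vectors are nonzero and bounded, so $\Lambda$ extends continuously to
$\ell^1(\ZZ)$. By Proposition~\ref{p:forms}(ii) and continuity,
$Tx_n:=x_{n+1}$ defines a linear nonexpansive operator on $Y$, and
\begin{equation}\label{e:loss}
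(\forall v\in\ell^1(\ZZ))\quad
\|\Lambda v\|^p-\|T\Lambda v\|^p=\frac{p!}4\sum_i2^{-i}q(L_iv)^2.
\end{equation}
Set $C:=\cconv\{x_n\}_{n\in\ZZ}$. Then $T(C)\subseteq C$.

\emph{Step 2: Weak limits.}
The form $\widetilde N$ extends continuously to $Y$, and
$\widetilde N(y,\ldots,y)\geq\frac13\|y\|^p$. So the functionals
$\widetilde N(\cdot,x_{n_2},\ldots,x_{n_p})$ separate the points of the reflexive
space $Y$, and they determine weak convergence of bounded sequences. By
\eqref{e:unique}, for fixed $j$ and $K$ we have
$g_K(j+\dig A)=r^{|A|}g_K(j)$ as soon as $\min A$ is large enough.
Proposition~\ref{p:forms}(iii) therefore gives
\begin{equation}\label{e:limits}
|A_i|\equiv l\ \text{ and }\ \min A_i\to\infty\quad\Rightarrow\quad
x_{j+\dig{A_i}}\weakly r^lx_j,
\end{equation}
where $\min\varnothing=\infty$. This yields the two announced limits. It also
shows that $0=\lim_lr^lx_0\in C$.

\emph{Step 3: $C\subseteq\Lambda(\ell^1(\ZZ))$.}
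Suppose that $x_{n_i}\weakly w\neq0$. Then some translate of some $g_K$ does not
tend to $0$ along $(n_i)$. So, along a subsequence, $n_i=j+\dig{A_i}$ with $j$
fixed and $|A_i|$ bounded. Along a further subsequence, $A_i$ is the disjoint
union of a fixed set and of a set of fixed size whose minimum tends to $\infty$.
By \eqref{e:limits}, $w=r^lx_n$ for some $l\in\NN$ and $n\in\ZZ$.

Thus the weak closure $Z$ of $\{x_n\}_{n\in\ZZ}$, which is weakly compact and
metrizable, lies in the countable set
$\{0\}\cup\{r^lx_n\mid l\in\NN,\,n\in\ZZ\}$. Every point of $C=\cconv Z$ is the
barycenter of a probability measure on $Z$, and so it belongs to
$\Lambda(\ell^1(\ZZ))$.

\emph{Step 4: Strictness.}
Let $y$ be the difference of two distinct points of $C$. By Step~3,
$y=\Lambda v$ for some $v\in\ell^1(\ZZ)\smallsetminus\{0\}$. Suppose that
$\|Ty\|=\|y\|$. By \eqref{e:loss}, homogeneity, and continuity, $q$ vanishes on
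$\lspan\{S^jv\}_{j\in\ZZ}$. The definition \eqref{e:q} has the form
$q(u)=\sum_{n\in\ZZ^m}Q(n)u(n_1)\cdots u(n_m)$, where $Q$ is bounded, symmetric,
and supported in $\NN^m$. Polarization gives
\[
(\forall j\in\ZZ^m)\quad\sum_{n\in\ZZ^m}Q(n)\,v(n_1-j_1)\cdots v(n_m-j_m)=0.
\]
Applying Lemma~\ref{l:onesided} in one variable after another, we find $Q=0$.
This contradicts $Q(0,\ldots,0)=1$. Therefore $\|Ty\|<\|y\|$.
\end{proof}

Together with Theorems~\ref{t:inv} and~\ref{t:iso} and
Corollary~\ref{c:lasalle}, this proves Theorem~\ref{t:main}.

\begin{remark}
Example~\ref{ex:main} shows that Theorem~\ref{t:iso} and
Corollary~\ref{c:lasalle} do not extend to all uniformly convex and uniformly
smooth spaces. It also explains why Proposition~\ref{p:two} suffices for $p=4$
but not beyond. On the span of the vectors $\delta_{4^k}$, the form $q$ is a
multiple of the elementary symmetric polynomial of degree $m=p/2$. When $m\geq3$,
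it vanishes on every combination of two of these vectors, but it stays away from
$0$ on their long averages.
\end{remark}

\end{document}
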